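# Threshold ALOHA with $K$ Mini Slots and Success Feedback: An $e^{-\Theta(\sqrt K)}$ Law for the Excess Age at Subexponential Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far mini slots can lower the Age of Information (AoI) of Threshold ALOHA. In the policies considered, the sources whose ages have reached a common threshold contend in $K$ mini slots. They use an arbitrary common randomized rule, start afresh in every slot, and learn only of their own successes. A lone data packet is received with probability $p$, and AoI is measured from the worst initial state. For horizons that are superlinear and subexponential in the number of sources $n$, the optimal average AoI is $(1+\varepsilon_K+o(1))\,n/(2p)$, where $n/(2p)$ is the asymptotic age of centralized scheduling. We give a variational formula for $\varepsilon_K$ and prove that $\varepsilon_K=e^{-(\gamma+o(1))\sqrt K}$ for a constant $3.04<\gamma<3.91$. For $p<1$ this law also holds in steady state. For $p=1$ it fails in steady state, where Mini Slotted Threshold ALOHA (MiSTA) itself can attain $(n+1)/2$. Repeated thinning, the natural extension of MiSTA, has an excess asymptotic to $2/K$. With $p=1$ and 32 mini slots, its optimal age at the above horizons lies between $0.5294n$ and $0.5311n$, whereas an explicit rule with the same feedback achieves $0.5005n$.

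## I. Introduction

The Age of Information measures how stale a receiver's knowledge of a source is [2]. When $n$ sources share a channel that delivers a lone packet with probability $p$, the average age is at least $n/(2p)$ [5]. A central scheduler attains this value asymptotically. Large networks of simple devices use random access instead, and the question is how much signalling they need to come close to the scheduler.

In Threshold ALOHA [3], a source contends only after its age has reached a threshold. Yavascan and Uysal [4] obtained the scaling $1.4169n$ for this policy. They also observed that its best parameters can leave the network congested after an unfavorable start. An adaptive policy with collision feedback gives $en/2$ [5]. Ahmetoglu, Yavascan and Uysal [1] added one mini slot with success feedback and obtained $0.9641n$ with MiSTA. They reported $0.531n$ in simulations of MuMiSTA, a version with 32 mini slots, and left its formulation and analysis open.

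In the policies of [1], [3], [4], a source consults only one bit at the start of a slot, namely whether its age has reached the threshold. Protocols that use more state can settle into a collision-free schedule on a lossless channel [6]–[8]. Our subject is the one-bit class, and our lower bounds do not apply to those protocols.

The contention inside a slot is related to finding a lone transmitter among an unknown number of radios. Geometrically spaced attempt probabilities for that problem go back to [9], and lower bounds of log-squared type appear in [10]–[12]. In our setting the number of contenders is produced by the policy itself, so the range of loads to be handled, and the reliability needed at each, have to be derived from the age dynamics.

Our contributions are as follows. All of them concern the worst initial state.

- For every $K$, we give an exact formula for the optimal age scaling over all contention rules, at superlinear and subexponential horizons (Theorem 2). The rules may depend on $n$ in any way.
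- We prove that the optimal relative excess over $n/(2p)$ is $e^{-(\gamma+o(1))\sqrt K}$ at these horizons, and also in steady state if $p<1$ (Theorem 3). Thus $\Theta(\ln^2(1/\varepsilon))$ mini slots are necessary and sufficient for an excess $\varepsilon$. We characterize $\gamma$ by an extremal problem and bound it, but do not find its exact value.
- We show that for $p=1$ the steady state optimum is degenerate: one mini slot gives exactly $(n+1)/2$ (Proposition 1). The optimum $0.9641n$ and the lower bound $0.9407n$ of [1] therefore depend on the parameter scaling used there.
- We formulate MuMiSTA as repeated thinning. Under the conditions of Theorem 3, its optimal excess is asymptotic to $2/K$ (Theorem 4).

Section II presents the model. Section III derives the large network behaviour, the optimal age and the lower bound. Section IV treats MuMiSTA, Section V gives numerical values, and Section VI concludes.

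## II. System Model

There are $n$ synchronized sources that generate updates at will. Each slot consists of $K$ mini slots followed by a data slot. A source that transmits alone in a mini slot is acknowledged. A source that transmits alone in the data slot has its packet delivered and acknowledged with probability $p\in(0,1]$, independently of everything else. Sources receive no other information. The age $A_i[t]$ equals $1$ if source $i$ delivered a packet in slot $t-1$, and equals $A_i[t-1]+1$ otherwise.

A *strategy* specifies whether to transmit in each of the $K+1$ parts of a slot, as a function of the acknowledgments received earlier in that slot. A *rule* is a probability distribution on the finite set of strategies. A *policy* consists of a rule and a threshold $\Gamma$. Source $i$ is *active* if $A_i[t]\ge\Gamma$. In every slot, each active source independently draws a new strategy from the rule, and the other sources are silent.

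Let $s_n(m)$ be the probability that exactly one source transmits in the data slot when $m$ sources are active, and put $\sigma_m=p\,s_n(m)$. By symmetry, the source that delivers is uniformly distributed over the active sources.

The performance over a horizon $T$ is

$$
\Delta_n(T)=\max_{\mathbf A[0]\in\{1,\dots,\Gamma\}^n}\ \frac1{nT}\sum_{i=1}^n\sum_{t=0}^{T-1}\mathbb E A_i[t]. \tag{1}
$$

The steady state age is $\Delta_n(\infty)=\limsup_{T\to\infty}\Delta_n(T)$. We write $\Delta_n^*(T)$ for the infimum over all policies with $K$ mini slots.

Horizons $T_n$ are *superlinear* if $T_n/n\to\infty$, where $T_n=\infty$ is allowed. They are *subexponential* if, in addition, $\ln T_n=o(n)$. In proofs about a given sequence of policies we may take $T_n$ finite, because an infinite horizon can be approximated separately for each $n$. The limit $n\to\infty$ is always taken with $K$ and $p$ fixed.

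## III. Threshold ALOHA with General Mini Slot Rules

### A. Steady State Distribution

Let $X[t]$ indicate a delivery in slot $t$, let $M[t]$ be the number of active sources, and put $L=\Gamma-1$. A source delivers at most once in $L$ consecutive slots. Hence, for $t\ge L$,

$$
M[t]=n-\sum_{j=1}^{L}X[t-j], \tag{2}
$$

and the window $(X[t-1],\dots,X[t-L])$ is a Markov chain. The product form found in [4], [1] extends to every rule.

**Lemma 1.** *Let $\max(0,n-L)\le m_0\le n$, and suppose that $m_0=n-L$ or $\sigma_{m_0}=0$. Give each window with $n-m$ ones the weight*

$$
w_m=\prod_{j=m_0}^{m-1}(1-\sigma_j)\prod_{j=m+1}^{n}\sigma_j\quad(m\ge m_0),\qquad w_m=0\quad(m<m_0).
$$

*These weights are invariant. If they are not all zero, the resulting stationary law $(P_m)$ of $M$ satisfies, for $m>m_0$,*

$$
P_{m-1}\,(n-m+1)(1-\sigma_{m-1})=P_m\,(L-n+m)\,\sigma_m. \tag{3}
$$

*Proof.* We have $w_m\sigma_m=w_{m-1}(1-\sigma_{m-1})$ for $n-L<m\le n$. Fix a window $(x_1,\dots,x_L)$ and put $m=n-x_2-\dots-x_L$. Its two possible predecessors have $m$ and $m-1$ active sources. If $x_1=0$, the inflow is $w_m(1-\sigma_m)+w_{m-1}(1-\sigma_{m-1})=w_m$. If $x_1=1$, it is $w_m\sigma_m+w_{m-1}\sigma_{m-1}=w_{m-1}$. This proves invariance. Since $P_m\propto\binom L{n-m}w_m$, (3) follows. ∎

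To start the network from a given window, we assign the passive sources the ages that the window prescribes and the active sources the age $\Gamma$. Then (2) holds from time $0$.

The next observation explains why the horizon matters.

**Proposition 1.** *Let $p=1$. MiSTA with threshold $\Gamma=n$, first attempt probability $\tau_1=1$ and second attempt probability $\tau_2=1/2$ has $\Delta_n(\infty)=(n+1)/2$.*

*Proof.* Here $\sigma_1=1$, and $\sigma_m=m2^{-m}>0$ for $m\ge2$. By (2), $M[t]\ge1$ for $t\ge L$. A run of $n-1$ deliveries therefore occurs after a time with a geometric tail. From then on $M[t]=1$, every slot delivers, and the ages are a permutation of $1,\dots,n$. ∎

Theorems 2 and 3 will show that, for fixed $K$, no policy approaches this value from every initial state at a subexponential horizon.

### B. Success Curves

A sequence of rules is *regular* if each strategy $\omega$ other than permanent silence has probability $\lambda_\omega/n$, with $\lambda_\omega$ fixed. This is the scaling used in [1]. Its *curve* $S(k)$ is the probability of a lone transmitter in the data slot when the numbers of sources using these strategies are independent Poisson variables with means $k\lambda_\omega$.

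**Lemma 2.**

*i) Every curve is analytic, with $S(0)=0$ and $S<1$. Either $S\equiv0$, or $S(k)>0$ for all $k>0$.*

*ii) For regular rules, $s_n(m)-S(m/n)\to0$ uniformly over $0\le m\le n$.*

*iii) Every sequence of rules has a subsequence and a curve $S$ such that $s_n(m)-S(m/n)\to0$ uniformly over $\eta n\le m\le n$, for each $\eta>0$.*

*Proof.* Two sources with the same strategy always act together and are never acknowledged. The outcome of a slot therefore depends only on whether each strategy is used zero times, once, or at least twice. So $S$ is a finite sum of products of the corresponding Poisson probabilities. The outcome in which all sources are silent is a failure. This gives (i), and Poisson approximation of the multinomial distribution gives (ii).

For (iii), pass to a subsequence on which $n$ times the probability of each strategy tends to some $\lambda_\omega\in[0,\infty]$. Let $m/n\to k>0$. The counts with finite $\lambda_\omega$ converge to independent Poisson variables. All other counts are at least two with probability tending to one.

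The strategies with $\lambda_\omega=\infty$ thus block a fixed set $J$ of parts of the slot. If $J$ contains the data slot, the limit is $S\equiv0$. Otherwise, replace these strategies by silence and delete all transmissions in $J$ from the remaining ones. No acknowledgment changes, so the limit is the curve of a regular sequence. Convergence along every sequence $m/n\to k>0$, together with continuity of $S$, gives uniformity. ∎

### C. Behaviour in the Large Network Limit

We say that policies *converge to $(S,r)$* if the convergence in Lemma 2(iii) holds and $\Gamma/n\to r\in[0,\infty]$. Every sequence of policies has such a subsequence. The two extreme cases are handled in the Appendix: for superlinear horizons,

$$
\frac{\Delta_n(T_n)}n\to\infty\ \text{ if } r=\infty,\qquad \liminf_n\frac{\Delta_n(T_n)}n\ge\frac1{pS(1)}\ \text{ if } r=0. \tag{4}
$$

Now let $0<r<\infty$. A *root* is a solution $k\in[0,1]$ of $prS(k)=1-k$. Define the increasing function

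$$
a(k)=\frac{r(1+k^2)}{2(1-k)},\qquad a(1)=\infty .
$$

At a root, $a(k)=(1+k^2)/(2pS(k))$. With $k_{\min}=\max(0,1-r)$ and $\ell(y)=\ln\frac y{1-y}$, put

$$
f(k)=\ell\Big(\frac{1-k}r\Big)-\ell\big(pS(k)\big),\qquad k_{\min}<k<1 .
$$

Then $f(k)>0$ exactly when $prS(k)<1-k$. By (3), for $m>m_0$,

$$
\ln(P_m/P_{m-1})-f(m/n)\to0 \tag{5}
$$

uniformly for $m/n$ in compact subsets of $(k_{\min},1)$.

If $S\not\equiv0$, Lemma 2(i) shows that there are finitely many roots, that there is at least one, and that all lie in $(k_{\min},1)$. If $S\equiv0$, the only root is $1$. In that case $f=+\infty$, and we read (5) as $P_{m-1}\le o(1)P_m$.

**Lemma 3.** *Let policies converge to $(S,r)$ with $0<r<\infty$, and let the initial ages be arbitrary random elements of $\{1,\dots,\Gamma\}$. Let $T_n$ be finite and superlinear, and let $t$ be an independent uniform time in $\{0,\dots,T_n-1\}$. Suppose that $M[t]/n$ converges in distribution to $k$, and that either the rules are regular or $\Pr(k=0)=0$. Then $k$ is almost surely a root, and*

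$$
\liminf_n\frac1{n^2}\sum_i\mathbb E A_i[t]\ \ge\ \mathbb E\,a(k).
$$

*If the rules are regular and $S\not\equiv0$, the limit exists and equality holds.*

*Proof.* See the Appendix. ∎

**Theorem 1.** *Let policies converge to $(S,r)$ with $0<r<\infty$, and let $T_n$ be superlinear.*

*i) If the rules are regular, $S\not\equiv0$, and $\bar k$ is the largest root, then $\limsup\Delta_n(T_n)/n\le a(\bar k)$.*

*ii) If $T_n$ is subexponential, then $\liminf\Delta_n(T_n)/n\ge a(k^*)$, where $k^*=\sup\{k\in[0,1]:prS(k)<1-k\}$.*

*iii) If $\limsup_n\max_m\sigma_m<1$, then $\liminf\Delta_n(T_n)/n\ge a(k_0)$ for some root $k_0$ that satisfies*

$$
\int_{k_0}^x f(k)\,dk\le0\qquad\text{for all }x\in(k_0,1). \tag{6}
$$

*Proof.* In each part we choose initial states and pass to a subsequence that attains the limit in question and on which $M[t]/n$ converges in distribution to some $k$. Any random initial state gives a lower bound on (1).

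(i) Choose the maximizing initial states in (1). Lemma 3 gives the limit $\mathbb E a(k)\le a(\bar k)$.

(ii) The point $k^*$ is a root. Since there are finitely many roots, there is $k_1\in(k_{\min},k^*)$ with $f>0$ on $[k_1,k^*)$. Put $m_1=\lceil k_1n\rceil$ and modify the chain by setting $\sigma_{m_1}=0$. Lemma 1 with $m_0=m_1$ gives a stationary law for the modified chain. By (5), $P_{m_1}\le e^{-cn}$ for some $c>0$.

Start the true chain from this law. The two chains can be coupled to agree until $M$ first equals $m_1$. This happens within $T_n$ slots with probability at most $T_ne^{-cn}\to0$. Hence $k\ge k_1$ almost surely. By Lemma 3, $k$ is a root, so $k\ge k^*$ and the bound follows.

(iii) Start from the law of Lemma 1 with $m_0=\max(0,n-L)$, which exists because $w_n>0$. We first show that $\Pr(k=0)=0$. This is clear if $k_{\min}>0$. Otherwise $f(x)\to\infty$ as $x\downarrow0$, since $S(0)=0$. Choose $0<b<1/4$ with $f\ge2$ on $(0,2b]$. By (3) and the hypothesis, there is $C\ge1$ with $P_{m-1}\le CP_m$ for $m\le n/2$. For $\eta<b$, $m\le\eta n$ and large $n$, (5) now gives

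$$
P_m\le C^{\eta n+1}P_{\lceil\eta n\rceil}\le C^{\eta n+1}e^{-bn}.
$$

For small $\eta$ this is exponentially small, as required.

By Lemma 3, $k$ is a root. If a root violates (6) at some $x$, then (5) gives $P_m\le e^{-cn}P_{\lfloor xn\rfloor}$ for all $m/n$ in a neighbourhood of that root. Thus $k$ satisfies (6) almost surely, and Lemma 3 completes the proof. ∎

### D. Optimal Average AoI

Let $\mathcal S_K$ be the set of nonzero curves with $K$ mini slots. For $S\in\mathcal S_K$ and $\rho>0$, let $\bar k(S,\rho)$ be the largest solution of $\rho S(k)=1-k$. Define $\varepsilon_K$, which does not depend on $p$, by

$$
1+\varepsilon_K=\inf_{S\in\mathcal S_K,\ \rho>0}\ \frac{1+\bar k(S,\rho)^2}{S(\bar k(S,\rho))}. \tag{7}
$$

**Theorem 2.** *For every $K\ge0$, every $p\in(0,1]$ and all subexponential horizons,*

$$
\lim_{n\to\infty}\frac{\Delta_n^*(T_n)}n=\frac{1+\varepsilon_K}{2p}.
$$

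*The right side is an upper bound on $\limsup\Delta_n^*(T_n)/n$ for all superlinear horizons.*

*Proof.* The upper bound is Theorem 1(i) with $r=\rho/p$. For the lower bound, take nearly optimal policies along a subsequence that attains the lower limit and converges to some $(S,r)$. By (4) and Theorem 1(ii), we may assume $r<\infty$ and $S\not\equiv0$.

If $r=0$, use (4) and the fact that the ratio in (7) tends to $2/S(1)$ as $\rho\downarrow0$. If $r>0$, take $\rho>pr$. At $\bar k=\bar k(S,\rho)$ we have $prS(\bar k)<1-\bar k$, so $\bar k\le k^*$. Therefore

$$
1+\varepsilon_K\le\frac{\rho(1+\bar k^2)}{1-\bar k}\le\frac{\rho(1+k^{*2})}{1-k^*}.
$$

Letting $\rho\downarrow pr$ gives $1+\varepsilon_K\le2p\,a(k^*)$, and Theorem 1(ii) applies. ∎

The decay of $\varepsilon_K$ is governed by the following extremal problem. A *design* on $N$ slots assigns an intensity $\lambda_B\ge0$ to each nonempty pattern $B\subseteq\{1,\dots,N\}$. At load $x$, independent Poisson$(x\lambda_B)$ numbers of sources transmit in exactly the slots of $B$. Let $Q_\lambda(x)$ be the probability that no slot has exactly one transmitter, and set

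$$
I^*=\sup_{N,\lambda}\ \frac1N\int_0^\infty-\ln Q_\lambda(x)\,\frac{dx}x,\qquad \gamma=\sqrt{8I^*}. \tag{8}
$$

**Theorem 3.** *We have $3.04<\gamma<3.91$ and*

$$
\varepsilon_K=e^{-(\gamma+o(1))\sqrt K}\qquad(K\to\infty).
$$

*If $p<1$, there is $c_p>0$ such that for every $K$ and all superlinear horizons, including the steady state,*

$$
c_p\,e^{-\gamma\sqrt K}\le\liminf_n\Big(\frac{2p\Delta_n^*(T_n)}n-1\Big)\le\limsup_n\Big(\frac{2p\Delta_n^*(T_n)}n-1\Big)\le\varepsilon_K. \tag{9}
$$

The reason for the square root is as follows. An excess $\varepsilon$ forces the active fraction below $\sqrt\varepsilon$. A larger active fraction $k$ drains only if the contention fails with probability $O(k)$. This takes on the order of $\ln(1/k)$ mini slots tuned to the scale $k$, and the costs of the scales between $\sqrt\varepsilon$ and $1$ add up. We prove the upper bound here and the rest in the next subsection.

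*Proof of the upper bound.* Any design $\lambda$ on the mini slots can be implemented by a *holding rule*. An active source chooses the pattern $B$ with probability $\lambda_B/n$ and is otherwise silent. If it is acknowledged, it transmits in all remaining mini slots and in the data slot. No other source sends data. The first acknowledged source prevents any other from being acknowledged, so the curve is $S=1-Q_\lambda$.

Fix $0<I<I^*$ and a design on $N$ slots whose integral in (8) exceeds $NI$. The function $h(z)=-\ln Q_\lambda(e^z)$ is continuous and nonnegative. Riemann sums on a compact interval converge uniformly in the offset, so there are $D,\theta>0$ with

$$
\sum_{i\in\mathbb Z:\ |i\theta-z|\le D}h(i\theta-z)\ge\frac{NI}\theta\qquad\text{for all }z. \tag{10}
$$

Let $\Lambda$ be large and $\kappa=e^{-\Lambda}$. For each integer $i$ with $-D\le i\theta\le\Lambda+D$, put

$$
b_i=\begin{cases}i\theta+D+1,& i\theta<\Lambda-D-1,\\ 2\Lambda,&\text{otherwise.}\end{cases}
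$$

Take $\lceil\theta b_i/(NI)\rceil$ copies of the design with intensities $e^{i\theta}\lambda$, and place all copies on disjoint mini slots. This uses $\Lambda^2/(2I)+O(\Lambda)$ mini slots.

The copies are independent, so their values of $-\ln Q$ add. By (10), the holding rule has $-\ln(1-S(e^{-z}))\ge z+1$ for $0\le z\le\Lambda$. The same quantity is at least $2\Lambda$ for $\Lambda-1\le z\le\Lambda$. That is,

$$
1-S(k)\le k/e\ \text{ on }[\kappa,1],\qquad 1-S(k)\le\kappa^2\ \text{ on }[\kappa,e\kappa].
$$

Take $\rho=1-\kappa$. Every solution of $\rho S(k)=1-k$ satisfies

$$
k\ge\kappa,\qquad 1-S(k)=\frac{k-\kappa}{1-\kappa}\ge k-\kappa. \tag{11}
$$

Since $k-\kappa>k/e$ for $k\ge e\kappa$, all solutions lie in $[\kappa,e\kappa]$. The ratio in (7) is thus at most $(1+e^2\kappa^2)/(1-\kappa^2)=1+O(e^{-2\Lambda})$.

With $K$ mini slots we can take $\Lambda=\sqrt{2IK}-O(1)$ and leave the spare ones unused. Hence $\varepsilon_K=O(e^{-\sqrt{8IK}})$. Now let $I\uparrow I^*$. ∎

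### E. Derivation of the Lower Bound

We first show that one mini slot contributes a bounded amount to the integral in (8), however the transmissions are correlated. The idea of emptying the light slots and applying a correlation inequality to the heavy ones is due to Alon, Bar-Noy, Linial and Peleg [11].

**Lemma 4.** $1.157<I^*<1.91$.

*Proof.* A single slot gives

$$
I^*\ge\int_0^\infty-\ln(1-xe^{-x})\frac{dx}x=\sum_{j\ge1}\frac{(j-1)!}{j^{j+1}}>1.157 .
$$

For the upper bound, fix a design and let $\nu(J)=\sum_{B\cap J\ne\emptyset}\lambda_B$. Start from $J_0=\emptyset$. Until all slots are covered, choose $J_l\supsetneq J_{l-1}$ to minimize

$$
\mu_l=\frac{\nu(J_l)-\nu(J_{l-1})}{|J_l\setminus J_{l-1}|}.
$$

Since $J_{l+1}$ was a candidate at step $l$, the $\mu_l$ are nondecreasing. Write $\mu(i)=\mu_l$ for $i\in J_l\setminus J_{l-1}$. Since $J_{l-1}\cup\{i\}$ was also a candidate, the patterns that contain $i$ and avoid $J_{l-1}$ have total intensity at least $\mu(i)$.

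Given $x$, let $J=\{i:x\mu(i)\le1\}$, which is one of the sets $J_l$. All slots of $J$ are empty with probability $e^{-x\nu(J)}=\prod_{i\in J}e^{-x\mu(i)}$. Conditionally on this, the patterns avoiding $J$ still have independent Poisson counts. Each slot $i\notin J$ then has a Poisson number of transmitters with mean at least $x\mu(i)$.

Harris's inequality [16] states that increasing events of independent variables satisfy $\Pr(\bigcap E_i)\ge\prod\Pr(E_i)$. Apply it to the events that slot $i\notin J$ has at least two transmitters. With $y(x)=(1+x)e^{-x}$, we obtain

$$
-\ln Q_\lambda(x)\le\sum_{i=1}^N v(x\mu(i)),\qquad v(x)=\begin{cases}x,&x\le1,\\-\ln(1-y(x)),&x>1.\end{cases}
$$

The measure $dx/x$ is scale invariant, so $I^*\le\int_0^\infty v(x)\,dx/x$. For $0\le y\le2/e$ we have $-\ln(1-y)\le y+1.1y^2$. With $E_1(z)=\int_z^\infty e^{-x}dx/x$, it follows that

$$
I^*\le1+\big(E_1(1)+e^{-1}\big)+1.1\big(E_1(2)+\tfrac74e^{-2}\big)<1.91,
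$$

because $E_1(1)<0.2194$ and $E_1(2)<0.0490$. ∎

**Lemma 5.** *For each $p\in(0,1]$ there is $c_p\in(0,1)$ with the following property. If $S\in\mathcal S_K$, $0<r<\infty$, and the root $k_0$ satisfies (6), then*

$$
\varepsilon:=\frac{1+k_0^2}{S(k_0)}-1\ \ge\ c_p\,e^{-\gamma\sqrt K}.
$$

*Proof.* Put $U=-\ln(1-S)$. Associate with each strategy the pattern it follows if it is never acknowledged. This gives a design on $K+1$ slots, the data slot included. If no slot of this design has exactly one transmitter, then nobody is acknowledged and the data slot fails. Thus $1-S\ge Q_\lambda$, and

$$
\int_0^\infty U(k)\frac{dk}k\le(K+1)I^*. \tag{12}
$$

We have $k_0\le\sqrt\varepsilon$ and $S(k_0)\ge1-\varepsilon$. Let $\sqrt\varepsilon<x\le1/4$. For $k\in[k_0,x]$,

$$
\frac{1-k}r=pS(k_0)\frac{1-k}{1-k_0}\ge p(1-2x).
$$

By (6), the average of $\ell(pS)$ over $[k_0,x]$ is therefore at least $\ell(p(1-2x))$. We claim that the average of $U$ over this interval is at least $\ln\frac1{Cx}$, where $C=4$ if $p=1$ and $C=4/(1-p)$ if $p<1$.

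- If $p=1$, this follows from $U\ge\ell(S)$ and $\ell(1-2x)\ge\ln\frac1{4x}$.
- If $p<1$, then $\ell(pS)\le\ell(p)-(1-S)$. Also $\ell(p(1-2x))\ge\ell(p)-Cx$, because $\ell'\le2/(p(1-p))$ on $[p/2,p]$. So the average of $1-S$ is at most $Cx$, and Jensen's inequality gives the claim.

Put $\Lambda=\ln\frac1{C\sqrt\varepsilon}$, and suppose that $\Lambda>0$. Exchanging the order of integration and using the claim,

$$
\int_0^\infty U(k)\frac{dk}k=\int_0^\infty\Big(\int_0^xU(k)\,dk\Big)\frac{dx}{x^2}\ge\int_{\sqrt\varepsilon}^{1/C}(x-\sqrt\varepsilon)\ln\frac1{Cx}\,\frac{dx}{x^2}\ge\frac{\Lambda^2}2-\Lambda .
$$

With (12) and Lemma 4, this yields

$$
\Lambda\le1+\sqrt{2I^*(K+1)+1}\le\sqrt{2I^*K}+4 .
$$

The last bound is trivial if $\Lambda\le0$. Hence $\varepsilon=C^{-2}e^{-2\Lambda}\ge C^{-2}e^{-8}e^{-\gamma\sqrt K}$. ∎

*Completion of the proof of Theorem 3.* Lemma 4 gives the bounds on $\gamma$. The function $f$ is negative beyond the largest root, so that root satisfies (6). Lemma 5 with $p=1$ and $r=\rho$ then gives $\varepsilon_K\ge c_1e^{-\gamma\sqrt K}$, which matches the upper bound.

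The last inequality in (9) is part of Theorem 2. For the first, take nearly optimal policies along a subsequence that attains the lower limit and converges to some $(S,r)$. If $r\in\{0,\infty\}$, the excess is at least $1$ by (4). Otherwise Theorem 1(iii) applies, since $\sigma_m\le p<1$. It gives an infinite excess if $S\equiv0$, and Lemma 5 gives the bound if $S\not\equiv0$. ∎

Regular rules satisfy the hypothesis of Theorem 1(iii) even when $p=1$, by Lemma 2. Under the scaling of [1], the lower bound therefore also holds in the lossless steady state.

### F. Accounting for the Duration of the Mini Slots

Suppose a mini slot lasts $\beta$ times as long as a data slot. Measured in data slot durations, the age is multiplied by $1+K\beta$.

**Corollary 1.** *At subexponential horizons, the relative excess over $n/(2p)$ with the best choice of $K$ is*

$$
\min_K\,(1+K\beta)(1+\varepsilon_K)-1=(1+o(1))\frac{\beta\ln^2(1/\beta)}{\gamma^2}\qquad(\beta\to0).
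$$

*Proof.* Let $K_0=\ln^2(1/\beta)/\gamma^2$ and fix $\eta\in(0,1)$. For small $\beta$, the choice $K=\lceil(1+\eta)K_0\rceil$ has $\varepsilon_K\le\beta$, which gives the upper bound. If $K\le(1-\eta)K_0$, then $\varepsilon_K\ge c_1\beta^{\sqrt{1-\eta}}$, which is of larger order than $\beta K_0$. Every other $K$ costs at least $(1-\eta)\beta K_0$. ∎

## IV. MiSTA with Repeated Thinning: MuMiSTA

MuMiSTA is not fully specified in [1], and we adopt the direct extension of MiSTA. An active source transmits in the first mini slot with probability $\tau_1$. A source that transmitted in part $j$ of the slot without acknowledgment transmits in part $j+1$ with probability $\tau_{j+1}$. A source that skips a part withdraws from the slot, except that an acknowledged source always sends its data. Let $\Delta_n^{\rm Mu}$ be the infimum of (1) over $\Gamma,\tau_1,\dots,\tau_{K+1}$.

**Theorem 4.** *Let $d_0=1$, $d_{j+1}=1-e^{-d_j}$ and $d=d_{K+1}$. For subexponential horizons, and for all superlinear horizons if $p<1$,*

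$$
\frac1{1-d}\le\liminf_n\frac{2p\Delta_n^{\rm Mu}(T_n)}n\le\limsup_n\frac{2p\Delta_n^{\rm Mu}(T_n)}n\le\frac{1+d^2}{1-d}.
$$

*Both bounds equal $1+(2+o(1))/K$ as $K\to\infty$.*

*Proof.* Give each active source a uniform mark in $[0,n]$. Until an acknowledgment occurs, let it transmit in part $j$ if its mark is below $n\tau_1\cdots\tau_j$. Along a subsequence these levels converge in $[0,\infty]$. They cut the half-line into at most $K+1$ bounded cells and one unbounded cell. At active fraction $k$, the marks become a Poisson process of rate $k$. The contention succeeds exactly when the lowest occupied cell is bounded and contains one mark.

Condition on the lowest cell. The largest success probability $q_j$ with $j$ bounded cells satisfies $q_0=0$ and

$$
q_{j+1}=\max_{h\ge0}e^{-h}(h+q_j)=e^{q_j-1},
$$

with the maximum at $h=1-q_j$. This recursion is known from timer-based selection; see [13], [14]. Thus $q_j=1-d_j$ and $S\le1-d$. The lower bound follows from (4) and Theorem 1(ii) and (iii).

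For the upper bound, fix $\kappa\in(d,1)$. From the bottom up, use cells of lengths $d_K,\dots,d_0$ in units of $1/\kappa$, so that $S(\kappa)=1-d$. In these units, let $H(z)$ be the length of the cell containing $z$. The function $H$ is nondecreasing.

A Poisson$(h)$ count conditioned to be positive exceeds one with probability $\psi(h)=1-h/(e^h-1)$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(\infty)=1$. If $Z$ is a unit exponential variable and $x\ge1$, then

$$
1-S(x\kappa)=\mathbb E\,\psi\big(xH(Z/x)\big)\le x\,\mathbb E\,\psi\big(H(Z)\big)=xd .
$$

Take $pr=(1-\kappa)/(1-d)$, so that $\kappa$ is a root. The linear function $pr(1-dk/\kappa)$ equals $1-k$ at $k=\kappa$ and exceeds it at $k=1$. Hence $\kappa$ is the largest root. Apply Theorem 1(i) and let $\kappa\downarrow d$.

Finally, $1/d_{j+1}-1/d_j\to1/2$, so $d\sim2/K$. ∎

With the accounting of Section III-F, the least excess of MuMiSTA is asymptotic to $\min_K(K\beta+2/K)\sim2\sqrt{2\beta}$. The optimum in Corollary 1 has the smaller order $\beta\ln^2(1/\beta)$.

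## V. Numerical Results and Discussion

The values in this section are evaluations of the formulas above for $p=1$ and $n\to\infty$. They are not simulations.

For $K=32$, the recursion gives $d_{33}\approx0.05557$. Theorem 4 places the optimal MuMiSTA age at subexponential horizons between $0.5294n$ and $0.5311n$. This agrees with the value $0.531n$ reported in [1].

Now consider a holding rule with 32 mini slots in which every pattern is a single mini slot. Give 16 mini slots the intensity 64, ten the intensity 16, five the intensity 4, and one the intensity 1. With $u(x)=-\ln(1-xe^{-x})$,

$$
U(k)=16u(64k)+10u(16k)+5u(4k)+u(k).
$$

The function $u$ is unimodal, so on an interval each term is at least the smaller of its endpoint values. This gives Table I, where $\kappa=1/64$.

| Range of $k$ | $U(k)\ge$ | $1-S(k)\le$ | $k-\kappa\ge$ |
|---|---|---|---|
| $[1/64,1/32]$ | 7.51 | 0.00055 | 0 |
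| $[1/32,1/16]$ | 5.41 | 0.0045 | 0.015 |
| $[1/16,1/8]$ | 4.29 | 0.014 | 0.046 |
| $[1/8,1/4]$ | 2.68 | 0.069 | 0.109 |
| $[1/4,1/2]$ | 1.79 | 0.167 | 0.234 |
| $[1/2,1]$ | 0.74 | 0.478 | 0.484 |

*Table I. Bounds for the holding rule with 32 mini slots.*

Take $\Gamma/n\to63/64$. By (11), every root lies in the first interval and is below $0.0162$. Theorem 1(i) bounds the relative excess by $0.00082$. The age is thus below $0.5005n$ from every initial state and at every superlinear horizon. Since $1/d_{j+1}-1/d_j\le7/12$, MuMiSTA needs more than 2000 mini slots for the same excess at subexponential horizons.

Theorem 1 also quantifies the cost of the double peak parameters of [1], which are $r=1.59$, $n\tau_1=10$ and $\tau_2=0.38$. Their curve is $S(k)=6.2ke^{-10k}+3.8ke^{-3.8k}$. Since $rS(0.68)<0.318<1-0.68$, we have $k^*>0.68$. From the worst initial state, the age at subexponential horizons therefore exceeds $3.6n$. This is above the $en$ of plain slotted ALOHA.

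## VI. Conclusion

We found the optimal worst-start age of threshold policies with $K$ mini slots, private success feedback and no other memory between slots. The relative excess over centralized scheduling is $e^{-(\gamma+o(1))\sqrt K}$ at subexponential horizons, and also in steady state on a lossy channel. This exponent is attained by spreading the mini slots over many load scales and letting the first winner hold the channel. Repeated thinning achieves only $2/K$.

The exact value of $\gamma$ remains open. If single-slot designs are extremal in (8), then $\gamma\approx3.043$.

## Appendix: Proof of Lemma 3 and of (4)

*The limiting path is constant.* Put $g=pS$. For $u\in\mathbb R$, let $k_n(u)=M[t+nu]/n$. Let $N_n(u)$ be $1/n$ times the signed number of deliveries between slots $t$ and $t+nu$. Interpolate linearly, and hold both functions constant before slot $L$. On a bounded interval of $u$, this last convention matters only with probability $o(1)$.

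Both functions are 1-Lipschitz. Along a subsequence they therefore converge in distribution, locally uniformly, to a pair $(k(\cdot),N(\cdot))$. Shifting $t$ by $O(n)$ changes its law by $o(1)$ in total variation, so $k(\cdot)$ is stationary.

Under either hypothesis of the lemma, $\mathbb E|s_n(M[t])-S(M[t]/n)|\to0$. The same holds uniformly over shifts of $t$ by $O(n)$. The variables $X[j]-\sigma_{M[j]}$ are bounded martingale differences, so their sum over $O(n)$ slots is $o(n)$ in probability. Hence $N(u)=\int_0^ug(k(v))\,dv$, and (2) gives

$$
k(u)=1-\int_{u-r}^ug(k(v))\,dv. \tag{13}
$$

This is a delay equation of the type studied by Cooke and Yorke [15]. It implies $k'(u)=g(k(u-r))-g(k(u))$. Define

$$
V(u)=\int_0^{k(u)}g(x)\,dx+\frac12\int_{u-r}^ug(k(v))^2\,dv .
$$

Differentiation gives $V'=-\frac12(k')^2$. The process $V$ is bounded and stationary, so its mean is constant. Thus $k(\cdot)$ is almost surely a constant $k$. By (13), $k$ is a root, and $k>0$ because $g(0)=0$.

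*The age distribution.* Let $Y_n(v)=\frac1n\sum_i\Pr(A_i[t]>vn)$. The quantity in the lemma is $\int_0^\infty Y_n(v)\,dv$. Put $j=\lfloor vn\rfloor$. The event $t<j$ has probability $o(1)$ and can be ignored.

If $v<r$, the deliveries in the last $j$ slots come from distinct sources. Hence $Y_n(v)\to\mathbb E[1-vg(k)]$.

If $v>r$, then $A_i[t]>j$ exactly when source $i$ is active at time $t'=t-j+L$ and does not deliver in $[t',t)$. Given the sequence $X$, each delivering source is uniform among the active ones. The conditional expected fraction of such sources is therefore

$$
\frac{M[t']}n\prod_{t'\le s<t:\ X[s]=1}\Big(1-\frac1{M[s]}\Big),
$$

and $Y_n(v)\to\mathbb E\big[ke^{-(v-r)g(k)/k}\big]$.

Since $g(k)=(1-k)/r$, the limit of $Y_n$ integrates to

$$
\mathbb E\Big[r-\frac{r^2g(k)}2+\frac{k^2}{g(k)}\Big]=\mathbb E\,a(k).
$$

Fatou's lemma gives the lower bound.

*Equality for regular rules.* If $S\not\equiv0$, there is $c>0$ with $\sigma_m\ge c$ for $m\ge n/4$ and large $n$. From any state, either at least $n/2$ deliveries occur in the next $\Gamma$ slots, or $M\ge n/2$ at their end. In the second case, $M\ge n/4$ during the following $\lfloor n/4\rfloor$ slots. So, for some $c'>0$, at least $c'n$ deliveries occur within $\Gamma+n$ slots with probability at least $1/2$.

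Each delivery selects a given active source with probability at least $1/n$. An active source is thus served within $\Gamma+n$ slots with probability at least $(1-e^{-c'})/2$. It follows that $Y_n(v)\le Ce^{-v/C}$ for a constant $C$ and all large $n$. Dominated convergence gives equality. ∎

*Proof of (4).* Start all sources at age $1$. Every completed run of ages $1,2,\dots$ has length at least $\Gamma$, so $\Delta_n(T)\ge\min(T,\Gamma)/4$. This settles $r=\infty$.

If $r=0$, then $M\ge n-L=n-o(n)$ from slot $L$ on. In each such slot, a given source delivers with conditional probability at most $(pS(1)+o(1))/n$. Hence $\liminf Y_n(v)\ge e^{-vpS(1)}$, and Fatou's lemma applies. ∎

## References

[1] M. Ahmetoglu, O. T. Yavascan and E. Uysal, "MiSTA: An age-optimized slotted ALOHA protocol," arXiv:2105.05129, 2021.

[2] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

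[3] D. C. Atabay, E. Uysal and O. Kaya, "Improving age of information in random access channels," in *Proc. IEEE INFOCOM Workshops*, 2020.

[4] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," arXiv:2007.09197, 2020.

[5] X. Chen, K. Gatsis, H. Hassani and S. Saeedi Bidokhti, "Age of information in random access channels," arXiv:1912.01473, 2019.

[6] J. Park and M. van der Schaar, "Medium access control protocols with memory," arXiv:0906.0531, 2009.

[7] A. Topbas, A. Li and E. T. Ceran, "Self-adaptive threshold ALOHA," arXiv:2609.14800, 2026.

[8] J. Tan and F. Liu, "AFRA: Age-threshold frame-based random access for timely communication in multi-agent systems," arXiv:2610.32785, 2026.

[9] R. Bar-Yehuda, O. Goldreich and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization," *J. Comput. Syst. Sci.*, vol. 45, 1992.

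[10] M. Farach-Colton, R. J. Fernandes and M. A. Mosteiro, "Lower bounds for clear transmissions in radio networks," in *Proc. LATIN*, 2006.

[11] N. Alon, A. Bar-Noy, N. Linial and D. Peleg, "A lower bound for radio broadcast," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[12] C. Newport, "Radio network lower bounds made easy," in *Proc. DISC*, 2014.

[13] Y. C. Tay, K. Jamieson and H. Balakrishnan, "Collision-minimizing CSMA and its applications to wireless sensor networks," *IEEE J. Sel. Areas Commun.*, vol. 22, 2004.

[14] V. Shah, N. B. Mehta and R. Yim, "Optimal timer based selection schemes," *IEEE Trans. Commun.*, vol. 58, 2010.

[15] K. L. Cooke and J. A. Yorke, "Some equations modelling growth processes and gonorrhea epidemics," *Math. Biosci.*, vol. 16, 1973.

[16] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
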